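# Extremes of the radial 2d Coulomb gas: a short proof of the intermediate deviation law at a regular edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the largest modulus $r_{\max}$ among the $N$ particles of a determinantal 2d Coulomb gas in a radial potential $v(r)$. Lacroix-A-Chez-Toine, Grabsch, Majumdar and Schehr found that, for $w$ within $O(N^{-1/2})$ of the edge of the gas, $\ln\Pr(r_{\max}\le w)$ is of order $\sqrt N$ and has a universal profile. We give a short proof of this law. We assume that $v$ is lower semicontinuous, bounded below and grows at least like $(1+\delta)\ln r^2$ for some $\delta>0$, and that at the edge it is twice differentiable with positive bulk density. The proof uses Taylor's formula at one point, the integral test and dominated convergence. No moving saddle point and no splitting of the index range are needed. If moreover $v(r)-\ln r^2$ has a single minimiser, near which $v$ is $C^3$, the law remains valid from the cubic onset of the left large deviations up to the Gumbel regime. The same device treats the Weibull and Fréchet-like model potentials in a few lines each.

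## 1. Introduction and the main results

Random matrices provide some of the few strongly correlated systems whose extremes can be computed. A basic example is the 2d Coulomb gas with joint density

$$P_{\rm joint}(z_1,\dots,z_N)=\frac1{Z_N}\prod_{i<j}|z_i-z_j|^2\prod_{k=1}^N e^{-Nv(|z_k|)},\qquad z_k\in\mathbb C. \tag{1}$$

For $v(r)=r^2$ this is the eigenvalue density of complex Ginibre matrices. We study $r_{\max}=\max_k|z_k|$ through its cumulative distribution function $Q_N(w)=\Pr(r_{\max}\le w)$. By an observation going back to Kostlan [2], proved in Appendix A,

$$Q_N(w)=\prod_{k=1}^N q_k(w),\qquad q_k(w)=\frac{\int_0^w r^{2k-1}e^{-Nv(r)}\,dr}{\int_0^\infty r^{2k-1}e^{-Nv(r)}\,dr}. \tag{2}$$

Lacroix-A-Chez-Toine, Grabsch, Majumdar and Schehr [1] analysed this product for three classes of potentials. Their main result concerns the first class, which contains the Ginibre ensemble. Throughout, $\sim$ means that the ratio of the two sides tends to $1$.

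### 1.1. Confining potentials: the Gumbel case

For confining potentials, the typical fluctuations of $r_{\max}$ follow a Gumbel law [3, 4], while the left large deviations have speed $N^2$ [5]. These two forms do not match. It was discovered in [1] that they are joined by a third regime, governed by the intermediate deviation function

$$\phi_I(y)=-\int_0^\infty \ln\Big(\tfrac12\operatorname{erfc}(-y-s)\Big)\,ds. \tag{3}$$

As noted in [1], this integral had already occurred in the computations of [6, §15.5.2] and [7].

We make two assumptions.

**(H1)** The potential $v:(0,\infty)\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, bounded below and not identically infinite, and $\liminf_{r\to\infty}v(r)/\ln r^2>1$.

The function $v(r)-\ln r^2$ then tends to $+\infty$ at $0$ and at $\infty$. Let $r_{\rm edge}$ be its smallest global minimiser.

**(H2)** The potential is twice differentiable at $r_{\rm edge}$, and the bulk density $\rho_{\rm b}(r)=(rv'(r))'/(4\pi r)$ is positive at that point.

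In particular $r_{\rm edge}v'(r_{\rm edge})=2$. The width of the edge is $\Delta_N=(2\pi N\rho_{\rm b}(r_{\rm edge}))^{-1/2}$.

**Theorem 1.** *Under (H1) and (H2), uniformly for $y$ in compact subsets of $\mathbb R$,*

$$\lim_{N\to\infty}\frac{\Delta_N}{r_{\rm edge}}\,\ln Q_N(r_{\rm edge}+y\Delta_N)=-\phi_I(y). \tag{4}$$

This is the universal law of [1]. The derivation there takes a smooth $v\gg\ln r^2$ for which $v(r)-2u\ln r$ has a single minimum $r_u$ for every $u\in(0,1]$. In that setting our $r_{\rm edge}$ is the radius $r_1$ used in [1]. The positivity in (H2) is needed even to define $\Delta_N$, and without it the speed $\sqrt N$ can fail (see the remark in Section 2.1).

**Earlier approaches.** In [1], each factor $q_k$ is expanded around its own saddle point $r_{k/N}$, and the sum of the logarithms is replaced by an integral. The errors are not estimated. The rigorous treatments of general potentials that we know keep this plan and supply the estimates.

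- Seo [8] and Ma and Meng [9] study the fluctuations and the right tail of $r_{\max}$, with and without a wall respectively. They apply Laplace's method uniformly in a window of indices near $N$, and bound the other factors separately.
- Allard, Forrester, Lahiry and Shen [10] combine Laplace's method with the Euler–Maclaurin formula to expand the partition function in the presence of a wall. Together with [11], this gives (4) at $y=0$ for smooth, strictly subharmonic potentials.
- Noda [12] obtains expansions of the same precision for walls inside the gas and for counting statistics.

These works give finer information than (4), under stronger assumptions.

**The present approach.** In the variable $\ln r$, all the measures in (2) are exponential tilts of the one with $k=N$. So only one function has to be approximated, at one point. Moreover, the odds $(1-q_k)/q_k$ are a ratio of two Laplace transforms. As the tilt grows, the numerator decreases and the denominator grows exponentially. This controls all $N$ factors at once, and it replaces the moving saddle point, the uniform error terms and the windows.

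Two ingredients come from earlier work. Counting the factors from the top and applying dominated convergence is the method of Chafaï, García-Zelada and Jung [13] for fluctuations at the edge; see also García-Zelada [14]. The monotonicity of $q_k$ in $k$ is known, and is used in [9] to discard the indices outside the window. Our contribution is to make the tilt a continuous variable on the scale $N-k\asymp\sqrt N$ and to dominate in that variable.

**Matching.** The tails of $\phi_I$ are (Appendix B)

$$\phi_I(y)\sim\frac{|y|^3}{3}\quad(y\to-\infty),\qquad \phi_I(y)\sim\frac{e^{-y^2}}{4\sqrt\pi\,y^2}\quad(y\to+\infty). \tag{5}$$

In [1] they are compared formally with the two neighbouring regimes. To justify this comparison, one has to let $y$ depend on $N$.

**Theorem 2.** *Assume (H1) and (H2). Assume also that $r_{\rm edge}$ is the only global minimiser of $v(r)-\ln r^2$, and that $v$ is $C^3$ near it. If $|y_N|=o(\sqrt N)$ and $\max(y_N,0)=o(N^{1/6})$, then*

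$$-\ln Q_N(r_{\rm edge}+y_N\Delta_N)\sim\frac{r_{\rm edge}}{\Delta_N}\,\phi_I(y_N). \tag{6}$$

On the left, for $N^{-1/2}\ll r_{\rm edge}-w\ll1$, Eqs. (5) and (6) give

$$-\ln Q_N(w)\sim\frac{4\pi^2}{3}\,r_{\rm edge}\,\rho_{\rm b}(r_{\rm edge})^2\,N^2(r_{\rm edge}-w)^3 .$$

For Ginibre matrices this is $\frac43N^2(1-w)^3$, the cubic onset of the large deviation function of [5].

On the right, define $y^*$ by $\phi_I(y^*)=\Delta_N/r_{\rm edge}$, so that $y^*\sim(\frac12\ln N)^{1/2}$. Taking $y_N=y^*+x/(2y^*)$ in (6) gives $Q_N\to e^{-e^{-x}}$, the Gumbel law of [3, 4]. For sharper results in and beyond the Gumbel regime, see [9].

### 1.2. The Weibull case

The second model of [1] is $v(r)=-(\nu/N)\ln(1-r^2)$ for $r<1$, and $v(r)=+\infty$ otherwise. For integer $\nu\ge0$ it describes truncated unitary matrices. We write $\Gamma(\cdot,\cdot)$ for the upper incomplete Gamma function.

**Theorem 3.** *For this potential, with $\nu>-1$ and $y>0$ fixed,*

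$$\lim_{N\to\infty}\frac1{2N}\ln Q_N\Big(1-\frac y{2N}\Big)=-\phi_{II}(y),\qquad \phi_{II}(y)=-\frac1{2y}\int_0^y\ln\frac{\Gamma(\nu+1,t)}{\Gamma(\nu+1)}\,dt .$$

This formula is due to [1]. Precise counting statistics for the same model are obtained in [15].

### 1.3. The Fréchet-like case

The third model is $v(r)=(1+\alpha/N)\ln(1+r^2)$. For $\alpha=1$ it is the spherical ensemble.

**Theorem 4.** *For this potential, with $\alpha>0$ and $y>0$ fixed,*

$$\lim_{N\to\infty}Q_N(y\sqrt N)=\prod_{j=0}^\infty\frac{\Gamma(\alpha+j,\,y^{-2})}{\Gamma(\alpha+j)} .$$

This formula is due to [16] for $\alpha=1$ and to [1] in general.

Section 2.1 contains the whole proof of Theorem 1 and relies only on (2). The remaining arguments are complements: Theorem 2 is proved in Section 2.2, and Theorems 3 and 4 in Sections 3 and 4. We do not rederive the large deviation functions at a fixed distance from the edge.

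## 2. Gumbel case

### 2.1. The intermediate regime: proof of Theorem 1

All bounds below hold for $N$ large enough.

**Rescaling.** Put $\varepsilon=\Delta_N/r_{\rm edge}$, so that $N\varepsilon^2$ is a constant, and let

$$W(t)=v(r_{\rm edge}e^t)-v(r_{\rm edge})-2t,\qquad f_N(x)=e^{-NW(\varepsilon x)} .$$

By the choice of $r_{\rm edge}$, we have $W\ge0$ everywhere and $W>0$ for $t<0$. Also $W(0)=W'(0)=0$ and $W''(0)=4\pi r_{\rm edge}^2\rho_{\rm b}(r_{\rm edge})=2/(N\varepsilon^2)$. Taylor's formula therefore gives

$$0\le f_N\le1,\qquad f_N(x)\to e^{-x^2}. \tag{7}$$

On $t<0$, the function $(1+|t|)W(t)/t^2$ is positive and lower semicontinuous. Its lower limits at $0$ and at $-\infty$ are positive, the latter because $v$ is bounded below. So it has a positive infimum, and for some constant $c>0$,

$$f_N(x)\le\exp\Big(-\frac{c\,x^2}{1+\varepsilon|x|}\Big),\qquad x\le0. \tag{8}$$

In particular, for any $L>0$ we have $f_N(x)\le C_Le^{-L|x|}$ on $x\le0$ as soon as $\varepsilon\le c/(2L)$.

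**The product as a monotone sum.** Write $w=r_{\rm edge}e^{\varepsilon a}$. Under the substitution $r=r_{\rm edge}e^{\varepsilon x}$, the measure in (2) with index $k=N-j$ becomes a multiple of $e^{-2j\varepsilon x}f_N(x)\,dx$. For $0\le s<N\varepsilon$, define

$$A_N(s)=\int_a^\infty e^{-2s(x-a)}f_N(x)\,dx,\qquad B_N(s)=\int_{-\infty}^a e^{2s(a-x)}f_N(x)\,dx,$$

and $F_N=\ln(1+A_N/B_N)$. Then (2) reads

$$-\ln Q_N(w)=\sum_{j=0}^{N-1}F_N(j\varepsilon).$$

Since $A_N$ decreases and $B_N$ increases with $s$, the function $F_N$ decreases. The integral test gives

$$0\le-\varepsilon\ln Q_N(w)-\int_0^{N\varepsilon}F_N(s)\,ds\le\varepsilon F_N(0). \tag{9}$$

Now take $w=r_{\rm edge}+y_N\Delta_N$ with $y_N\to y\in\mathbb R$. Then $a=\varepsilon^{-1}\ln(1+\varepsilon y_N)\to y$.

**The limit.** Fix $s>0$. The integrand of $A_N(s)$ and $B_N(s)$ is at most a constant times $e^{-s|x|}$, by (7) for $x\ge0$ and by (8) with $L=3s$ for $x\le0$. Dominated convergence and completion of the square yield

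$$F_N(s)\longrightarrow\ln\frac{\int_{-\infty}^\infty e^{-(x+s)^2}dx}{\int_{-\infty}^y e^{-(x+s)^2}dx}=-\ln\Big(\tfrac12\operatorname{erfc}(-y-s)\Big). \tag{10}$$

**The domination.** By (7), there is $b>0$, independent of $N$ and $s$, such that

$$A_N(s)\le\frac1{2s},\qquad B_N(s)\ge e^{2s}\int_{a-2}^{a-1}f_N(x)\,dx\ge b\,e^{2s}. \tag{11}$$

Hence $F_N(s)\le\ln\big(1+e^{-2s}/(2bs)\big)$, which is integrable on $(0,\infty)$. Since $N\varepsilon\to\infty$, it follows from (10) that the integral in (9) tends to $\phi_I(y)$.

Finally, $A_N(0)\le\varepsilon^{-1}\int_{\mathbb R}e^{-W(t)}dt$, and this integral is finite by (H1). As $B_N(0)\ge b$, the error in (9) is $O(\varepsilon\ln(1/\varepsilon))$, which tends to $0$. This proves (4). The convergence is locally uniform because the sequence $y_N\to y$ was arbitrary and $\phi_I$ is continuous. ∎

*Remark.* Suppose that (H2) is replaced by $W(t)\sim\kappa|t|^p$ as $t\to0$, with $\kappa>0$ and $p>1$. The same proof applies with $\varepsilon=(\kappa N)^{-1/p}$, with $e^{-|x|^p}$ as the limit in (7), and with exponent $-c|x|^p/(1+\varepsilon|x|)^{p-1}$ in (8). It shows that $-\varepsilon\ln Q_N(r_{\rm edge})$ has a finite positive limit. For example, $v(r)=\ln r^2+(\ln r)^4$ is smooth and confining, but $\rho_{\rm b}(r_{\rm edge})=0$ and the speed is $N^{1/4}$.

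### 2.2. Matching with the neighbouring regimes: proof of Theorem 2

Passing to subsequences, we may assume that $y_N$ converges in $[-\infty,+\infty]$. A finite limit is covered by Theorem 1. In the other two cases we evaluate the integral in (9) on a different scale of $s$.

The minimiser is now unique, so $W>0$ for $t>0$ as well. Since $W$ grows at least linearly by (H1), the argument for (8) applies to all real $x$. In particular $\int_{\mathbb R} f_N\to\sqrt\pi$, and so $A_N\le2$.

**Left side.** Let $y_N\to-\infty$ and put $m=-a$. Then $m\sim|y_N|$ and $\varepsilon m\to0$. Set $s=m\sigma$ and $x=m\xi$. The integrand of $A_N$ and $B_N$ becomes $e^{-m^2h_N(\xi)}$, where for fixed $\sigma$

$$h_N(\xi)=2\sigma(\xi+1)+\frac{NW(\varepsilon m\xi)}{m^2}\longrightarrow(\xi+\sigma)^2+2\sigma-\sigma^2$$

locally uniformly in $\xi$. By (8), $h_N(\xi)\ge|\xi|$ outside a fixed compact interval. On the exponential scale $m^2$, each of the integrals $B_N$ and $A_N+B_N$ is therefore given by the infimum of the limiting exponent over its range. Thus

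$$\frac{F_N(m\sigma)}{m^2}\longrightarrow\inf_{\xi\le-1}(\xi+\sigma)^2=\max(1-\sigma,0)^2 .$$

On $-3\le\xi\le-2$ we have $h_N\le10-2\sigma$ for all $\sigma\ge0$. Hence $B_N(m\sigma)\ge m\,e^{m^2(2\sigma-10)}$. Since $A_N\le2\le m$, this gives

$$F_N(m\sigma)\le\ln\big(1+e^{m^2(10-2\sigma)}\big)\le m^2\ln\big(1+e^{10-2\sigma}\big).$$

As $N\varepsilon/m\to\infty$, dominated convergence shows that the integral in (9) is $\sim m^3\int_0^1(1-\sigma)^2d\sigma=m^3/3$. The error in (9) is $O(\varepsilon m^2)$. By (5), this proves (6).

**Right side.** Let $y_N\to+\infty$. Then $\varepsilon a^3\to0$ and $a^2=y_N^2+o(1)$. Fix $K\ge2$ with $cK^2\ge4$.

On $[a,Ka]$, the $C^3$ assumption gives $NW(\varepsilon x)=x^2+O(\varepsilon a^3)$, so $f_N(x)\sim e^{-x^2}$ uniformly. For $x\ge Ka$, the bound (8) gives $f_N(x)\le e^{-cKax/2}$, so this range contributes $O(e^{-2a^2})$ to $A_N$. Put $\lambda=e^{-a^2}/(2a)$. For fixed $\sigma\ge0$ we obtain

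$$A_N(\sigma/a)\sim\lambda,\qquad B_N(\sigma/a)=e^{2\sigma}\int_{-\infty}^ae^{-2\sigma x/a}f_N(x)\,dx\longrightarrow\sqrt\pi\,e^{2\sigma}.$$

For all $\sigma\ge 0$ we also have

$$A_N(\sigma/a)\le A_N(0)\le2\lambda,\qquad B_N(\sigma/a)\ge e^{2\sigma}\int_{-\infty}^0f_N(x)\,dx\ge \tfrac12e^{2\sigma}.$$

Hence $F_N(\sigma/a)/\lambda$ tends to $e^{-2\sigma}/\sqrt\pi$ and is bounded by $4e^{-2\sigma}$. The integral in (9) is therefore $\sim\lambda/(2\sqrt\pi a)=e^{-a^2}/(4\sqrt\pi a^2)$. The error is $O(\varepsilon\lambda)=o(\lambda/a)$. By (5), this proves (6). ∎

## 3. Weibull case

To prove Theorem 3, put $r^2=e^{-x/N}$. The measure in (2) with index $k$ becomes a multiple of $e^{-kx/N}g_N(x)\,dx$ on $x>0$, where

$$g_N(x)=\big[N(1-e^{-x/N})\big]^\nu\longrightarrow x^\nu .$$

The bracket lies between $x/(1+x)$ and $x$, so $g_N(x)\le x^\nu+(x/(1+x))^\nu$. The condition $r\le1-y/(2N)$ becomes $x\ge a$, with $a\to y$. Thus

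$$-\ln Q_N\Big(1-\frac y{2N}\Big)=\sum_{k=1}^NG_N(k/N),\qquad G_N(u)=\ln\left(1+\frac{\int_0^ae^{u(a-x)}g_N(x)\,dx}{\int_a^\infty e^{-u(x-a)}g_N(x)\,dx}\right).$$

For each $u\in(0,1]$, dominated convergence gives

$$G_N(u)\to-\ln\frac{\Gamma(\nu+1,uy)}{\Gamma(\nu+1)}.$$

Since $G_N$ increases with $u$, we have $0\le G_N\le G_N(1)=O(1)$. By the integral test, the sum divided by $N$ equals $\int_0^1G_N(u)\,du+O(1/N)$. By bounded convergence, this tends to $2\phi_{II}(y)$. ∎

## 4. Fréchet-like case

In Theorem 4 the tilt stays discrete, and the argument is of the kind used in [13]. Put $x=N/r^2$ and $a=y^{-2}$. The measure in (2) with index $N-j$ becomes a multiple of $x^jg_N(x)\,dx$, where now

$$g_N(x)=x^{\alpha-1}(1+x/N)^{-N-\alpha}\longrightarrow x^{\alpha-1}e^{-x}.$$

The condition $r\le y\sqrt N$ becomes $x\ge a$. Fix $j$ and an integer $M>j+\alpha$. For $N\ge M$ we have $g_N(x)\le x^{\alpha-1}(1+x/M)^{-M}$, so dominated convergence gives

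$$q_{N-j}(y\sqrt N)\to\frac{\Gamma(\alpha+j,a)}{\Gamma(\alpha+j)}.$$

As in (11), the odds decay geometrically:

$$0\le-\ln q_{N-j}(y\sqrt N)\le\frac{\int_0^a(x/a)^jg_N(x)\,dx}{\int_a^\infty(x/a)^jg_N(x)\,dx}\le2^{-j}\,\frac{\int_0^ag_N(x)\,dx}{\int_{2a}^{3a}g_N(x)\,dx}\le C\,2^{-j},$$

with $C$ independent of $j$ and $N$. We may therefore pass to the limit term by term in the sum of the logarithms. ∎

## 5. Conclusion

The intermediate deviation law of [1] follows from two facts: the top radial weight has a Gaussian scaling limit, and the odds of leaving the disk decay exponentially under tilting. This explains why, under (H1) and (H2), the potential enters only through $r_{\rm edge}$ and $\rho_{\rm b}(r_{\rm edge})$.

The method as presented gives the leading order of $\ln Q_N$, and not the lower-order terms computed in [10, 12]. It rests on the product (2), so it does not cover non-radial potentials or other temperatures.

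## Appendix A. Derivation of the product formula (2)

Expand the Vandermonde determinant as a sum over permutations $\tau$:

$$\prod_{i<j}(z_j-z_i)=\sum_{\tau}\operatorname{sgn}(\tau)\prod_i z_i^{\tau(i)-1}.$$

Distinct monomials are orthogonal when the arguments of the $z_i$ are integrated out. The integral of $Z_NP_{\rm joint}$ over $\{\max_i|z_i|\le w\}$ is therefore

$$N!\,(2\pi)^N\prod_{k=1}^N\int_0^wr^{2k-1}e^{-Nv(r)}\,dr .$$

Dividing by the value at $w=\infty$ gives (2).

## Appendix B. Asymptotic behaviour of $\phi_I(y)$

Write $\phi_I(y)=\int_y^\infty\psi(z)\,dz$ with $\psi(z)=-\ln(\frac12\operatorname{erfc}(-z))>0$. The standard estimate $\operatorname{erfc}(z)\sim e^{-z^2}/(\sqrt\pi z)$ for $z\to+\infty$ gives

$$\psi(z)=z^2+\ln|z|+O(1)\quad(z\to-\infty),\qquad\psi(z)\sim\frac{e^{-z^2}}{2\sqrt\pi z}\quad(z\to+\infty).$$

Hence $\phi_I$ is finite, positive, continuous and strictly decreasing. Integrating the two estimates gives (5).
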